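\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{On the marginal distribution of the ARCH model with stationary liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask what the distribution of a single return reveals about the dynamics of an ARCH model with unobserved stationary liquidity. For Gaussian and Student innovations we prove a dichotomy. If the marginal law of the liquidity has no uniform component, for instance if it is discrete, then the law of one return determines the law of the whole process. Otherwise no fixed number of consecutive returns suffices. With Gaussian innovations and fractional Brownian liquidity, the law of one return still determines all the parameters, including the Hurst index. We deduce consistent estimators that do not use the order of the observations.
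\end{abstract}

\section{Introduction}

In the ARCH model of Engle \cite{En}, and in its GARCH extension \cite{Bol}, volatility is a function of past returns. Bahamonde, Torres and Tudor \cite{BTT} added an exogenous term, the \emph{liquidity}, which stands for the trading volume. They modelled it by squared increments of the fractional Brownian motion (fBm). Ilmonen, Torres, Tudor, Viitasaari and Voutilainen \cite{ITTVV} then allowed the liquidity $L$ to be a general stationary process. They estimate the parameters from the sample autocovariances of the squared returns, assuming that the autocovariance function of $L$ is known.

In this work we discard the order of the observations and ask what can still be learned about the serial dependence of $L$. In other words, we suppose that only the law of one return $X_0$ is available. Without the ARCH term nothing can be learned, because this law then depends only on the law of $L_0$. With the ARCH term, the squared volatility is a sum of all past liquidities with unobserved random weights. It is not clear that anything about their joint law can be recovered from one such sum.

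Our first aim is to decide when all of it can be recovered. We say that a law has a uniform component if it dominates a positive multiple of the Lebesgue measure on some interval. Suppose that the innovations have a real analytic density. We prove that, among the models in which $L_0$ has no uniform component, the law of $X_0$ determines the ARCH coefficient and every finite-dimensional distribution of the liquidity term. No Markov property, mixing or ergodicity is required. Thus two different stationary models for an integer-valued trading volume never give the same distribution of returns. For Gaussian and Student innovations the condition is also necessary. Given any marginal law with a uniform component and any $n$, we construct two liquidities with that marginal whose return processes are different but have the same law on $n+1$ consecutive days.

The fBm liquidity has a uniform component, and our second aim is to see what survives in such cases. For Gaussian innovations we show that the law of $X_0$ detects long memory, and its exponent, among squared Gaussian and bounded associated liquidities. In particular it determines the Hurst index.

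The closest earlier result that we know is due to Behme and Lindner \cite{BL}. They give conditions under which the law of an exponential functional of two independent L\'evy processes, together with the law of one of them, determines the law of the other. The counterpart here is the case of an i.i.d. liquidity and a known ARCH coefficient, where the Laplace transform of the liquidity term is a quotient of two known Laplace transforms. This relies on independence and says nothing about serial dependence. Perpetuities and exponential functionals with Markov-dependent input are studied in \cite{AB,BS}, with a focus on convergence. For hidden Markov models, identification has been obtained from three \cite{GCR} or two \cite{GLL} consecutive observations. Learning from unordered data has been considered for linear systems and finite-state hidden Markov models in \cite{HS1,HS2}, where the dynamics is described by a finite matrix. Here the unknown is the law of a general stationary process.

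The paper proceeds as follows. Section \ref{sec:model} recalls the model and contains the identification theorem (Theorem \ref{thm:main}), its converse (Theorem \ref{thm:converse}) and the result on memory (Theorem \ref{thm:memory}). In Section \ref{sec:estimation} we construct consistent estimators from an unordered sample, and we return to the three examples of \cite{ITTVV}.

\section{The model}
\label{sec:model}

We consider the model of \cite{ITTVV},
\begin{equation}
\label{arch}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+l_1L_{t-1},\qquad t\in\mathbb{Z},
\end{equation}
with $\alpha_0>0$, $0<\alpha_1<1$ and $l_1>0$. The boundary case $\alpha_0=0$, which is allowed in \cite{ITTVV}, is not treated here. The innovations $\epsilon_t$ are i.i.d. with mean zero and variance one. The liquidity $L$ is non-negative, strictly stationary and independent of $\epsilon$, with $\E(L_0)=1$. We write $s(k)=\Cov(L_0,L_k)$ when this exists.

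Throughout the paper, \emph{the law of $\epsilon_0$ is fixed and has a density $f_\epsilon$ that is real analytic on $\mathbb{R}$}. Gaussian, Student and logistic laws and finite Gaussian mixtures are examples. Objects with a tilde refer to a second model \eqref{arch} with the same innovation law.

Put $V_t=\sigma_t^2$, $A_t=\alpha_1\epsilon_t^2$ and $B_t=\alpha_0+l_1L_t$. Let $\Pi_0=1$ and $\Pi_k=A_{-1}\cdots A_{-k}$. We work with the stationary solution constructed in \cite[Theorem 2.2]{ITTVV}, for which
\begin{equation}
\label{series}
V_{t+1}=B_t+A_tV_t,\qquad V_0=\sum_{k=0}^\infty\Pi_kB_{-k-1}.
\end{equation}
The series converges under our assumptions, since its mean is $\E(B_0)/(1-\alpha_1)$. We will often use that $V_t\geq\alpha_0$, and that $\epsilon_t$ is independent of the pair formed by $(\epsilon_j)_{j<t}$ and the \emph{whole} sequence $B$.

Let $\xi$ denote a copy of $\epsilon_0^2$. Its density is $x^{-1/2}h(x)$, where
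\[
h(x)=\tfrac12\left(f_\epsilon(\sqrt x)+f_\epsilon(-\sqrt x)\right).
\]
The odd powers of $\sqrt x$ cancel, so $h$ is real analytic on $[0,\infty)$, including at the origin. We begin with the classical identifiability of scale mixtures (see \cite{Te}).

\begin{lemma}
\label{lem:scale}
Let $m$ be a finite signed measure on $(0,\infty)$ with $\int\Prob(v\xi\in\cdot\,)\,m(dv)=0$. Then $m=0$. Consequently, if $\xi$ is independent of a random vector $(U,V)$ with $V>0$, then the law of $(U,V\xi)$ determines the law of $(U,V)$.
\end{lemma}

\begin{proof}
We have $\E(\xi^{iu})\int v^{iu}m(dv)=0$ for real $u$. The function $z\mapsto\E(\xi^z)$ is holomorphic for $-\frac12<\re z<1$ and equals one at the origin, so its zeros are isolated. Hence $\int v^{iu}m(dv)=0$ for all $u$, and $m=0$. For the second claim, take for $m$ the difference of two candidates for the measure $\Prob(U\in E,\,V\in\cdot\,)$.
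\end{proof}

In particular, $X_0\law\tilde X_0$ if and only if $V_0\law\tilde V_0$.

\begin{defi}
A probability measure $\lambda$ on $\mathbb{R}$, or a random variable with law $\lambda$, has a \emph{uniform component} if there are $c>0$ and a non-empty open interval $J$ such that $\lambda(dx)\geq c\,dx$ on $J$.
\end{defi}

Discrete laws, singular laws and laws carried by a closed set with empty interior have no uniform component. Clearly $L_0$ has one if and only if $B_0$ does.

\subsection{Identification of the liquidity process}

The idea is to undo one step of the recursion \eqref{series}, by recovering the \emph{joint} law of $(B_0,V_0)$ from the law of $B_0+\alpha_1V_0\xi$. For fixed $b$ and $v$, the density of $b+v\xi$ is singular only at $b$. The position of the singularity records $b$, and the expansion around it records $v$. The next lemma shows that these singularities cannot cancel each other unless $b$ is spread over an interval.

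Let $\delta>0$ and let $\mu$ be a finite signed measure on $[0,\infty)\times[\delta,\infty)$, with total variation measure $|\mu|$. For $j\geq0$ we define a measure on $[0,\infty)$ by
\[
\mu_j(E)=\int_{E\times[\delta,\infty)}v^{-j-1/2}\,\mu(db,dv).
\]
Let $j_0$ be the smallest $j$ with $h^{(j)}(0)\neq0$. In all the examples above $j_0=0$.

\begin{lemma}
\label{lem:key}
Suppose that
\begin{equation}
\label{null}
\int\Prob(b+v\xi\in\cdot\,)\,\mu(db,dv)=0.
\end{equation}
\begin{itemize}
\item[(i)] The measure $\mu_{j_0}$ has a right-continuous Lebesgue density.
\item[(ii)] If $|\mu|_{j_0}\leq C\lambda$ for a constant $C$ and a law $\lambda$ with no uniform component, then $\mu=0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the Abel transform
\[
\psi(x)=\int_0^1\frac{h(xu)}{\sqrt{u(1-u)}}\,du,\qquad x\geq0.
\]
This function is smooth, and $\psi^{(j)}(0)$ is a positive multiple of $h^{(j)}(0)$. For $x\geq0$ set
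\[
U_j(x)=\int\mathbf{1}_{\{b\leq x\}}\,v^{-j-1/2}\,\psi^{(j)}\Big(\frac{x-b}{v}\Big)\,\mu(db,dv).
\]
Since $v\geq\delta$, the integrand is bounded when $x$ is bounded. Thus $U_j$ is locally bounded and right-continuous.

Let $g_x(y)=(x-y)^{-1/2}$ for $y<x$ and $g_x(y)=0$ otherwise. Then $\E g_x(b+v\xi)=0$ for $b\geq x$, while for $b<x$
\[
\E g_x(b+v\xi)=\int_0^{x-b}\frac{h(y/v)}{\sqrt{(x-b-y)vy}}\,dy=v^{-1/2}\psi\Big(\frac{x-b}{v}\Big).
\]
This is $|\mu|$-integrable, so we may integrate $g_x$ against \eqref{null}. We get $U_0(x)=0$ except possibly at the countably many atoms of the first marginal of $|\mu|$. By right-continuity, $U_0\equiv0$.

Next, the identity
\[
\psi^{(j)}\Big(\frac{x-b}{v}\Big)=\psi^{(j)}(0)+\frac1v\int_b^x\psi^{(j+1)}\Big(\frac{y-b}{v}\Big)dy
\]
and Fubini's theorem give $U_j(x)=\psi^{(j)}(0)\mu_j([0,x])+\int_0^xU_{j+1}(y)\,dy$. Therefore
\begin{equation}
\label{step}
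U_j\equiv0\quad\Longrightarrow\quad\psi^{(j)}(0)\,\mu_j(dx)=-U_{j+1}(x)\,dx.
\end{equation}
For $j<j_0$ the left-hand side of the last equality is zero. Hence $U_1,\dots,U_{j_0}$ vanish, and \eqref{step} with $j=j_0$ proves (i).

Now assume the hypothesis of (ii), and suppose that $U_j\equiv0$ for some $j\geq j_0$. By \eqref{step},
\[
|U_{j+1}(x)|\,dx\leq|\psi^{(j)}(0)|\,\delta^{j_0-j}\,C\,\lambda(dx).
\]
If $U_{j+1}$ were non-zero at some point, then $|U_{j+1}|$ would be bounded away from zero on an interval to the right of that point, and $\lambda$ would have a uniform component. So $U_{j+1}\equiv0$. By induction all the $U_j$ vanish, and \eqref{step} yields
\begin{equation}
\label{taylor}
h^{(j)}(0)\,\mu_j=0\qquad\text{for all }j\geq0.
\end{equation}

Fix a Borel set $E$ and consider
\[
h_E(x)=\int v^{-1/2}h(x/v)\,\mu(E\times dv).
\]
For each $M>0$, the function $h$ has a bounded holomorphic extension to some $\varepsilon$-neighbourhood of $[0,M/\delta]$. Thus $h_E$ extends holomorphically to the $\varepsilon\delta$-neighbourhood of $[0,M]$. All its derivatives at zero vanish by \eqref{taylor}, so $h_E\equiv0$. But $x^{-1/2}h_E(x)$ is the density of $\int\Prob(v\xi\in\cdot\,)\,\mu(E\times dv)$. Lemma \ref{lem:scale} gives $\mu(E\times\cdot\,)=0$, and $E$ was arbitrary.
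\end{proof}

We can now prove the identification theorem. Its first two claims place no restriction on the competing liquidity $\tilde L$.

\begin{theorem}
\label{thm:main}
Assume that $L_0$ has no uniform component and that $\tilde X_0\law X_0$. Then $\tilde\alpha_1\leq\alpha_1$. If $\tilde\alpha_1=\alpha_1$, then
\begin{equation}
\label{same}
(\tilde B_t)_{t\in\mathbb{Z}}\law(B_t)_{t\in\mathbb{Z}}\qquad\text{and}\qquad(\tilde X_t)_{t\in\mathbb{Z}}\law(X_t)_{t\in\mathbb{Z}}.
\end{equation}
In particular, if $\tilde L_0$ has no uniform component either, then $\tilde\alpha_1=\alpha_1$ and \eqref{same} holds.
\end{theorem}

\begin{proof}
Let $\lambda$ be the law of $B_0$ and let $\delta=\min(\alpha_0\alpha_1,\tilde\alpha_0\tilde\alpha_1)$.

\smallskip\noindent
\textbf{Step 1: the first step of the recursion.}
Let $\nu$ and $\tilde\nu$ be the laws of $(B_0,\alpha_1V_0)$ and $(\tilde B_0,\tilde\alpha_1\tilde V_0)$. Since $V_1\law\tilde V_1$, the measure $\mu=\tilde\nu-\nu$ satisfies \eqref{null}. By Lemma \ref{lem:key}(i), $\tilde\nu_{j_0}-\nu_{j_0}$ has a right-continuous density $f$. With $q=j_0+\frac12$ we have
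\[
-f(x)\,dx\leq\nu_{j_0}(dx)\leq\delta^{-q}\lambda(dx).
\]
A negative value of $f$ would give $\lambda$ a uniform component, so $f\geq0$. Taking total masses and using $V_0\law\tilde V_0$, we obtain
\[
\big(\tilde\alpha_1^{-q}-\alpha_1^{-q}\big)\,\E(V_0^{-q})=\int_0^\infty f(x)\,dx\geq0.
\]
Hence $\tilde\alpha_1\leq\alpha_1$. If $\tilde L_0$ has no uniform component, the reverse inequality follows by symmetry.

From now on let $\tilde\alpha_1=\alpha_1$. Then $f=0$, so $\tilde\nu_{j_0}=\nu_{j_0}$ and $|\mu|_{j_0}\leq2\delta^{-q}\lambda$. Lemma \ref{lem:key}(ii) gives $\tilde\nu=\nu$. In particular, $\tilde B_0$ also has law $\lambda$.

\smallskip\noindent
\textbf{Step 2: iteration.}
We show by induction that for every $n\geq1$
\begin{equation}
\label{induction}
(V_0,B_0,\dots,B_{n-1})\law(\tilde V_0,\tilde B_0,\dots,\tilde B_{n-1}).
\end{equation}
The case $n=1$ is Step 1. Assume \eqref{induction} for some $n$, and fix a Borel set $E\subset\mathbb{R}^n$. Let $\mu$ be the difference between the measure
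\[
\Prob\big((B_0,\alpha_1V_0)\in\cdot\,,\ (B_1,\dots,B_n)\in E\big)
\]
and its counterpart in the second model. Since $\epsilon_0$ is independent of $(V_0,B)$, the left-hand side of \eqref{null} equals
\[
\Prob\big(V_1\in\cdot\,,\ (B_1,\dots,B_n)\in E\big)-\Prob\big(\tilde V_1\in\cdot\,,\ (\tilde B_1,\dots,\tilde B_n)\in E\big).
\]
This is zero by \eqref{induction} and stationarity. Moreover $|\mu|_{j_0}\leq2\delta^{-q}\lambda$. Lemma \ref{lem:key}(ii) gives $\mu=0$, which is \eqref{induction} for $n+1$.

It follows that $B$ and $\tilde B$ have the same law. So do $X$ and $\tilde X$, which are the same function of $(B,\epsilon)$ and $(\tilde B,\tilde\epsilon)$.
\end{proof}

\begin{rem}
\label{rem:split}
The model depends on $\alpha_0$, $l_1$ and $L$ only through $B$, so one more normalisation is needed to separate them. If $s(0)\in(0,\infty)$ is given, then $l_1=\sqrt{\Var(B_0)/s(0)}$ and $\alpha_0=\E(B_0)-l_1$, and the law of $L$ is determined.
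\end{rem}

\begin{rem}
The inequality $\tilde\alpha_1\leq\alpha_1$ can be strict. Take the classical Gaussian ARCH(1) model, in which $B_t$ is a constant $b$. The class of generalized gamma convolutions contains the gamma laws and the positive constants, and its members are self-decomposable. It is closed under weak limits, independent sums and, by a theorem of Bondesson \cite{Bon}, independent products. By \eqref{series}, $X_0^2$ belongs to this class. So for every $\tilde\alpha_1\in(0,\alpha_1)$ there is an independent $W\geq0$ with $\alpha_1X_0^2\law\tilde\alpha_1X_0^2+W$. Then $V_0\law b+W+\tilde\alpha_1\xi V_0$. Iterating this identity shows that the model with coefficient $\tilde\alpha_1$ and i.i.d. $\tilde B_t\law b+W$ has $\tilde X_0\law X_0$.
\end{rem}

\subsection{Liquidities with a uniform component}

In this subsection $\epsilon_0$ is standard Gaussian, or Student with $\nu>2$ degrees of freedom scaled to unit variance. We set $\beta=0$ in the first case and $\beta=2/(\nu-2)$ in the second. The density $f_A$ of $A_0$ is proportional to $a^{-1/2}e^{-a/(2\alpha_1)}$ or to $a^{-1/2}(2\alpha_1+\beta a)^{-(\nu+1)/2}$, respectively. In both cases $\tau(a)=2\alpha_1a+\beta a^2$ satisfies $(\tau f_A)'(a)=(\alpha_1-a)f_A(a)$, and $\tau f_A$ vanishes at $0$ and at $\infty$. Integration by parts gives Stein's identity for these Pearson laws (see \cite{DZ}):
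\begin{equation}
\label{stein}
\E\big((A_0-\alpha_1)f(A_0)\big)=\E\big(\tau(A_0)f'(A_0)\big)
\end{equation}
whenever $f$ is smooth and both $f$ and $\tau f'$ are bounded.

We use \eqref{stein} to find a perturbation of three consecutive liquidities that has no effect on the law of the next volatility.

\begin{lemma}
\label{lem:eta}
Let $J\subset(0,\infty)$ be a non-empty open interval. There is a non-zero function $\eta\in C_c^\infty(J^3)$ whose integral in each single variable vanishes identically, and such that
\begin{equation}
\label{invisible}
\int_{J^3}\eta(x)\,\E g\big(x_3+A_3(x_2+A_2(x_1+y))\big)\,dx=0
\end{equation}
for every $y\geq0$ and every bounded Borel function $g$.
\end{lemma}

\begin{proof}
Fix $u>0$ and put $w(v)=\E(e^{-uvA_0})$. On $(0,\infty)^3$ define
\[
F(x)=\E\exp\big(-u(x_3+A_3(x_2+A_2x_1))\big)=e^{-ux_3}\,\E w(x_2+A_2x_1).
\]
Each function $v^jw^{(j)}(v)$ is bounded on $(0,\infty)$. Hence $F$ is smooth and can be differentiated under the expectation. Write $\partial_i=\partial/\partial x_i$ and
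\[
D_1=\beta\partial_1+2\alpha_1\partial_2,\qquad D_2=\beta\partial_2+2\alpha_1\partial_3.
\]
Identity \eqref{stein} with $f(a)=e^{-uva}$ reads $w'+\alpha_1uw=v(\beta w''-2\alpha_1uw')$. We substitute $v=x_2+A_2x_1$, multiply by $e^{-ux_3}$ and take expectations. This gives
\begin{equation}
\label{pde1}
(\partial_2-\alpha_1\partial_3)F=(x_1\partial_1+x_2\partial_2)D_2F.
\end{equation}
Identity \eqref{stein} with $f(a)=w'(x_2+ax_1)$ gives
\begin{equation}
\label{pde2}
(\partial_1-\alpha_1\partial_2)F=x_1\partial_1D_1F.
\end{equation}
We eliminate the coefficient $x_1$ between these equations. Let
\[
\mathcal{D}=D_1\big(\partial_2-\alpha_1\partial_3-x_2\partial_2D_2\big)-D_2\big((1+\beta)\partial_1-\alpha_1\partial_2\big),
\]
where products denote composition. By \eqref{pde1} and \eqref{pde2},
\[
\mathcal{D}F=D_1(x_1\partial_1D_2F)-D_2(x_1\partial_1D_1F)-\beta\partial_1D_2F=0,
\]
because $D_1x_1\partial_1=x_1\partial_1D_1+\beta\partial_1$ and $D_2$ commutes with $x_1\partial_1$. The coefficients of $\mathcal{D}$ involve neither $u$ nor $x_1$. So $\mathcal{D}$ annihilates $F(x_1+y,x_2,x_3)$ for all $u>0$ and $y\geq0$.

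Choose $\chi\in C_c^\infty(J)$ with $\int\chi(b)\,db=0$ and $\int b\chi(b)\,db=1$. Let $\eta=\mathcal{D}^*(\chi\otimes\chi\otimes\chi)$, where $\mathcal{D}^*$ is the formal adjoint. For every smooth $G$,
\begin{equation}
\label{adjoint}
\int\eta(x)G(x)\,dx=\int\chi(x_1)\chi(x_2)\chi(x_3)\,\mathcal{D}G(x)\,dx.
\end{equation}
This proves \eqref{invisible} for $g(v)=e^{-uv}$. The general case follows because a finite signed measure on $[0,\infty)$ is determined by its Laplace transform.

If $G$ does not depend on $x_i$, then neither does $\mathcal{D}G$, and \eqref{adjoint} is zero. Hence $\int\eta\,dx_i=0$ for $i=1,2,3$. Finally, for $G(x)=x_1^2x_2x_3^2$ we find
\[
\mathcal{D}G(x)=-4\alpha_1(2+5\beta)\,x_1x_2x_3+(\text{terms free of }x_2).
\]
Thus $\int\eta G\,dx=-4\alpha_1(2+5\beta)$, and $\eta\neq0$.
\end{proof}

\begin{theorem}
\label{thm:converse}
Let the innovations be Gaussian or Student, and let $L$ be i.i.d. with a marginal law that has a uniform component. For every $n\geq0$ there is a stationary, finitely dependent and pairwise independent liquidity $\tilde L$ with $\tilde L_0\law L_0$ such that, for the same parameters $\alpha_0,\alpha_1,l_1$,
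\[
(\tilde X_0,\dots,\tilde X_n)\law(X_0,\dots,X_n),
\]
while the processes $\tilde X$ and $X$ have different laws.
\end{theorem}

\begin{proof}
\textbf{Step 1: construction.}
Let $\lambda$ be the law of $B_0$, with $\lambda(dx)\geq c\,dx$ on $J$. Take $\eta$ and $\chi$ from Lemma \ref{lem:eta} and its proof, and put $m=n+3$. For small $\varepsilon>0$,
\[
\rho(dx)=\lambda^{\otimes m}(dx)+\varepsilon\,\eta(x_1,x_2,x_3)\prod_{i=4}^m\chi(x_i)\,dx
\]
is a probability measure. It differs from $\lambda^{\otimes m}$, but any $m-1$ of its coordinates are independent with law $\lambda$.

Toss independent fair coins $\zeta_t\in\{0,1\}$, $t\in\mathbb{Z}$. Call $\{t+1,\dots,t+m\}$ a block if $\zeta_{t+1}=1$ and $\zeta_{t+2}=\dots=\zeta_{t+m}=0$. Distinct blocks are disjoint. Given the coins, let $\tilde B$ have law $\rho$ on each block and law $\lambda$ at each remaining site, all independently. This process can be realised as a sliding finite-window function of an i.i.d. sequence, so it is stationary and finitely dependent. Any $m-1\geq2$ of its values are independent with law $\lambda$. We set $\tilde L=(\tilde B-\alpha_0)/l_1$ and use the same innovations in both models.

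\smallskip\noindent
\textbf{Step 2: equality on $n+1$ days.}
It suffices to show that $(\tilde V_0,\tilde B_0,\dots,\tilde B_{n-1})$ has the law of $(V_0,B_0,\dots,B_{n-1})$. Indeed, the returns at times $0,\dots,n$ are a function of this vector and of $\epsilon_0,\dots,\epsilon_n$, which are independent of it.

Condition on the coins and fix $T\geq1$. Define $W_{-T}=0$ and $W_{t+1}=\tilde B_t+A_tW_t$ for $t\geq-T$. We claim that the law of
\begin{equation}
\label{vector}
(W_0,\tilde B_0,\dots,\tilde B_{n-1})
\end{equation}
does not change if the law of one block is switched from $\rho$ to $\lambda^{\otimes m}$, whatever the laws of the other blocks are.

If the block is not contained in $[-T,n-1]$, then at most $m-1$ of its coordinates enter \eqref{vector}, and the claim is clear. Otherwise the block is $\{t+1,\dots,t+m\}$ with $t+1\geq-T$ and $t+3\leq-1$. The variables $\tilde B_{t+1},\tilde B_{t+2},\tilde B_{t+3},A_{t+2},A_{t+3}$ then enter \eqref{vector} only through
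\[
W_{t+4}=\tilde B_{t+3}+A_{t+3}\big(\tilde B_{t+2}+A_{t+2}(\tilde B_{t+1}+y)\big),\qquad y=A_{t+1}W_{t+1}.
\]
Take a bounded Borel function of \eqref{vector} and integrate over these five variables first, keeping the others fixed. By \eqref{invisible}, the contribution of $\rho-\lambda^{\otimes m}$ is zero. This proves the claim.

Only finitely many blocks meet $[-T,n-1]$. Switching them one at a time, we see that \eqref{vector} has the same law as under the i.i.d. liquidity. Since $W_0\uparrow\tilde V_0$ as $T\to\infty$, the step is complete.

\smallskip\noindent
\textbf{Step 3: the processes differ.}
The vector $(\tilde B_0,\dots,\tilde B_{m-1})$ has law $2^{-m}\rho+(1-2^{-m})\lambda^{\otimes m}\neq\lambda^{\otimes m}$. It remains to note that, for a given $\alpha_1$ and any liquidity, the law of $(X_0,\dots,X_m)$ determines that of $(B_0,\dots,B_{m-1})$. Suppose that the law of
\[
(X_0,\dots,X_j,B_j,\dots,B_{m-1})
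\]
is known for some $1\leq j\leq m$, as it is for $j=m$. By Lemma \ref{lem:scale} we may replace $X_j$ by $V_j$, and then by $B_{j-1}=V_j-\alpha_1X_{j-1}^2$. Descending from $j=m$ to $j=1$ finishes the proof.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:converse} combine into the announced dichotomy.

\begin{cor}
\label{cor:dichotomy}
Let the innovations be Gaussian or Student. Fix $\alpha_0,\alpha_1,l_1$ and a law $\lambda$ on $[0,\infty)$ with mean one. In the class of stationary liquidities with marginal law $\lambda$, the following are equivalent.
\begin{itemize}
\item[(a)] The law $\lambda$ has no uniform component.
\item[(b)] The law of $X_0$ determines the law of the process $X$.
\item[(c)] There is an $n$ such that the law of $(X_0,\dots,X_n)$ determines the law of the process $X$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{thm:main} shows that (a) implies (b), and (b) trivially implies (c). If (a) fails, then so does (c), by Theorem \ref{thm:converse}.
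\end{proof}

\subsection{Identification of the memory}

In this subsection the innovations are standard Gaussian, the liquidities have finite moments of all orders, and uniform components are allowed. Put
\[
\phi(z)=\E(A_0^z)=(2\alpha_1)^z\,\Gamma(z+\tfrac12)/\sqrt\pi.
\]
This function is holomorphic and has no zeros for $\re z>0$. On $[0,\infty)$ it is strictly convex and unbounded, with $\phi(0)=1$ and $\phi(1)=\alpha_1<1$. Hence there is a unique $\kappa>1$ with $\phi(\kappa)=1$. Moreover $\phi<1$ on $(0,\kappa)$ and $\phi'(\kappa)>0$.

Minkowski's inequality in \eqref{series} gives $\E(V_0^z)<\infty$ for $1\leq z<\kappa$. On the other hand, $\E(V_0^\kappa)\geq\alpha_0^\kappa\sum_k\phi(\kappa)^k=\infty$. By H\"older's inequality, the function
\[
\Psi(z)=\E\big((B_0-\E B_0)\,V_0^z\big)
\]
is holomorphic for $0<\re z<\kappa$. It is defined through a joint law, but its singularity at $\kappa$ depends only on the law of $X_0$. To see this we take the cancellation behind Goldie's implicit renewal theorem \cite{Go} one order further. For the use of Mellin transforms in that theory, see \cite{ADM}.

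\begin{lemma}
\label{lem:mellin}
Suppose that $\tilde X_0\law X_0$. Then $\tilde\alpha_1=\alpha_1$, and $\tilde B_0$ and $B_0$ have the same mean and the same essential infimum. Furthermore, $\Psi-\tilde\Psi$ extends holomorphically to $0<\re z<\kappa+1$.
\end{lemma}

\begin{proof}
The law of $V_0$ determines $\kappa$ as the order at which its moments become infinite. It therefore determines $\alpha_1=\E(\xi^\kappa)^{-1/\kappa}$ and $\E(B_0)=(1-\alpha_1)\E(V_0)$. The variable $A_0$ is independent of $(B_0,V_0)$ and takes arbitrarily small values. So $B_0$ has the same essential infimum as $V_1=B_0+A_0V_0$.

Let $W=A_0V_0$. By Taylor's formula,
\[
V_1^{z+1}-W^{z+1}-(z+1)B_0W^z=z(z+1)\int_0^{B_0}(B_0-u)(W+u)^{z-1}du.
\]
With $x=\re z$, the modulus of the integral is at most $B_0^{1+x}/x$ if $0<x\leq1$, and at most $B_0^2V_1^{x-1}$ if $x\geq1$. By H\"older's inequality, the expectation $Q(z)$ of the left-hand side is holomorphic for $0<\re z<\kappa+1$. For $0<\re z<\kappa-1$ the three terms are separately integrable, and
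\[
Q(z)=\big(1-\phi(z+1)\big)\E(V_0^{z+1})-(z+1)\phi(z)\big(\Psi(z)+\E(B_0)\E(V_0^z)\big).
\]
Apart from $\Psi$, everything on the right is common to the two models. Thus
\[
\Psi(z)-\tilde\Psi(z)=\frac{\tilde Q(z)-Q(z)}{(z+1)\phi(z)}
\]
on that strip, and hence for $0<\re z<\kappa$. The right-hand side is the required extension.
\end{proof}

We next compute the size of the singularity for two classes of liquidities. We call $L$ \emph{squared Gaussian} if $L_t=Z_t^2$ for a centred stationary Gaussian sequence $Z$ with unit variance. If $r$ is the correlation function of $Z$, then $s=2r^2$. We call $L$ \emph{associated} if any two bounded non-decreasing functions of finitely many $L_t$ have non-negative covariance. In both cases $s\geq0$. The notation $a\asymp b$ means that $cb\leq a\leq Cb$ for positive constants $c$ and $C$.

\begin{lemma}
\label{lem:singularity}
Let $L$ be squared Gaussian, or bounded and associated, and suppose that $\alpha_0\geq e$. For every integer $p\geq0$,
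\[
\Psi^{(p)}(z)\asymp\sum_{k=1}^\infty k^ps(k)\phi(z)^k\qquad\text{as }z\uparrow\kappa.
\]
\end{lemma}

\begin{proof}
Throughout, $z\in(1,\kappa)$ is close to $\kappa$, and the constants do not depend on $z$ or $k$. Let $g(v)=v^z(\log v)^p$, so that $\Psi^{(p)}(z)=\Cov(B_0,g(V_0))$. Direct differentiation shows that for $v\geq e$
\begin{equation}
\label{gbounds}
g'(v)\asymp v^{z-1}(\log v)^p,\qquad0\leq vg''(v)\leq Cg'(v).
\end{equation}

\smallskip\noindent
\textbf{Step 1: the weight of one lag.}
We prove that
\begin{equation}
\label{weight}
\E\big(\Pi_kg'(V_0)\big)\asymp w_k:=(k+1)^p\phi(z)^k,\qquad k\geq0.
\end{equation}
About $B$ we use only that it is stationary, independent of $\epsilon$, at least $e$, and has all moments. We make the usual exponential change of measure (see \cite{BDM}), writing $\E_*(\cdot)=\phi(z)^{-k}\E(\Pi_k^z\,\cdot\,)$. Put $Y=V_0/\Pi_k\geq e$. By \eqref{gbounds} we have to show that
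\begin{equation}
\label{tilted}
\E_*\big(Y^{z-1}(\log V_0)^p\big)\asymp(k+1)^p.
\end{equation}

Under the new measure, $\log\Pi_k$ is a sum of $k$ i.i.d. variables. Their moments of each order are bounded, and their mean is $\phi'(z)/\phi(z)\geq c>0$. Since $\log V_0=\log Y+\log\Pi_k$, we get $\E_*(\log V_0)\geq1+ck$. The lower bound in \eqref{tilted} follows from Jensen's inequality.

For the upper bound, fix $q$ with $\max(1,\kappa-1)<q<\kappa$. We have
\[
\E_*\big((\Pi_j/\Pi_k)^q\big)=
\begin{cases}
\phi(q)^{j-k},&j\geq k,\\
\big(\phi(z-q)/\phi(z)\big)^{k-j},&j<k.
\end{cases}
\]
Since $\phi(q)<1$ and $\phi(\kappa-q)<1$, this is at most $\varrho^{|j-k|}$ for a fixed $\varrho<1$. Under the new measure $B$ keeps its law and remains independent of the $A_t$. Minkowski's inequality in \eqref{series} therefore gives $\E_*(Y^q)\leq C$. In particular each moment of $\log Y$ is bounded, so for each finite $a\geq1$ the $L^a$ norm of $\log V_0$ is $O(k+1)$. As $Y^{z-1}\leq Y^{\kappa-1}$ and $q>\kappa-1$, H\"older's inequality completes the proof of \eqref{tilted}.

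\smallskip\noindent
\textbf{Step 2: squared Gaussian liquidity.}
Write $Z_t=r(t)Z_0+Z'_t$, where $Z'$ is independent of $Z_0$. Then $V_0=R(Z_0)$ for the polynomial
\[
R(u)=\sum_{k=0}^\infty\Pi_k\Big(\alpha_0+l_1\big(Z'_{-k-1}+r(k+1)u\big)^2\Big),
\]
whose coefficients are almost surely finite and independent of $Z_0$. The coefficient of $u^2$ is
\[
S=\frac{l_1}{2}\sum_{k=0}^\infty\Pi_ks(k+1).
\]
Since $R\geq e$ on $\mathbb{R}$, its discriminant is non-positive, that is, $(R')^2\leq4SR$. Two Gaussian integrations by parts in $Z_0$ give
\[
\Psi^{(p)}(z)=l_1\E\big((Z_0^2-1)\,g(R(Z_0))\big)=l_1\E\big(2Sg'(V_0)+R'(Z_0)^2g''(V_0)\big).
\]
By \eqref{gbounds}, the second term lies between $0$ and $4CSg'(V_0)$. Using \eqref{weight}, we conclude that
\[
\Psi^{(p)}(z)\asymp\E\big(Sg'(V_0)\big)\asymp\sum_{k=0}^\infty w_ks(k+1).
\]
This is the claim, since $\phi(z)$ is close to one.

\smallskip\noindent
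\textbf{Step 3: bounded associated liquidity.}
We use a comparison device of Newman \cite{Ne}. Suppose that $B_0\leq M$, and define $G(b)=\E g\big(\sum_j\Pi_jb_j\big)$ for sequences $b=(b_j)_{j\geq0}$ in $[\alpha_0,M]$. By dominated convergence, $G$ is continuous in the product topology. As $g'$ is non-decreasing, the derivative
\[
\frac{\partial G}{\partial b_k}(b)=\E\Big(\Pi_k\,g'\Big(\sum_j\Pi_jb_j\Big)\Big)
\]
lies between its values at the constant sequences $\alpha_0$ and $M$. By Step 1 it lies in $[cw_k,Cw_k]$. Hence $G(b)-c\sum_kw_kb_k$ and $C\sum_kw_kb_k-G(b)$ are continuous and non-decreasing. Each is a uniform limit of non-decreasing functions of finitely many coordinates. Evaluated at $b_k=B_{-k-1}$, they therefore have non-negative covariance with $B_0$. This gives
\[
\Psi^{(p)}(z)=\Cov\big(B_0,G(B_{-1},B_{-2},\dots)\big)\asymp\sum_{k=0}^\infty w_ks(k+1).\qedhere
\]
\end{proof}

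\begin{theorem}
\label{thm:memory}
Let the innovations be Gaussian. Assume that each of $L$ and $\tilde L$ is squared Gaussian, or bounded and associated, and that $\tilde X_0\law X_0$. Then $\tilde\alpha_1=\alpha_1$, and for every integer $p\geq0$
\begin{equation}
\label{memory}
1+\sum_{k=1}^\infty k^ps(k)u^k\asymp1+\sum_{k=1}^\infty k^p\tilde s(k)u^k\qquad\text{as }u\uparrow1.
\end{equation}
In particular, $s$ is summable if and only if $\tilde s$ is. If $s(k)\asymp k^{-d}$ and $\tilde s(k)\asymp k^{-\tilde d}$ as $k\to\infty$, then $d=\tilde d$.
\end{theorem}

\begin{proof}
Multiplying the returns by a positive constant multiplies $\alpha_0$ and $l_1$ by its square, and leaves $\alpha_1$ and $L$ unchanged. We may thus assume that $\alpha_0,\tilde\alpha_0\geq e$. By Lemma \ref{lem:mellin}, the models have the same $\alpha_1$, and $\Psi^{(p)}-\tilde\Psi^{(p)}$ is bounded near $\kappa$. Lemma \ref{lem:singularity} with $u=\phi(z)$ now gives \eqref{memory}. The statement on summability is the case $p=0$. For the last statement take $p>\max(d,\tilde d)$. The two sides of \eqref{memory} then have orders $(1-u)^{d-p-1}$ and $(1-u)^{\tilde d-p-1}$.
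\end{proof}

\section{Parameter estimation}
\label{sec:estimation}

We now suppose that the values $X_1,\dots,X_N$ are given in an unknown order, and we apply the minimum distance method of Wolfowitz \cite{Wo}. The innovations again have an arbitrary known real analytic density.

A model is a point $\theta=(\alpha_0,\alpha_1,l_1,P)$, where $P$ is the law of $L$ on $[0,\infty)^{\mathbb{Z}}$. For $P$ we use the topology of weak convergence, which is metrizable. Let $F_\theta$ be the distribution function of $X_0$, and let
\[
\hat F_N(x)=\frac1N\sum_{t=1}^N\mathbf{1}_{\{X_t\leq x\}}.
\]

\subsection{Consistency of the empirical distribution}

\begin{lemma}
\label{lem:empirical}
The map $\theta\mapsto F_\theta$ is continuous for the supremum norm. If the liquidity of the true model $\theta$ is ergodic, then $\|\hat F_N-F_\theta\|_\infty\to0$ almost surely.
\end{lemma}

\begin{proof}
The law of the sum of the first $T$ terms in \eqref{series} is weakly continuous in $\theta$. The remainder has mean $(\alpha_0+l_1)\alpha_1^T/(1-\alpha_1)$, which tends to zero locally uniformly in $\theta$. So the laws of $V_0$ and $X_0$ are weakly continuous in $\theta$. Each $F_\theta$ is a continuous function, and hence weak convergence to it is uniform.

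The product of an i.i.d. sequence and an independent ergodic sequence is ergodic. Thus $X$ is ergodic, and $\hat F_N\to F_\theta$ almost surely at all rational points. Monotonicity and the continuity of $F_\theta$ make the convergence uniform.
\end{proof}

\subsection{Estimation from unordered observations}

\begin{defi}
\label{def:estimator}
Let $\Theta$ be a compact set of models, with a fixed dense sequence $(\theta_j)$. We define $\hat\theta_N$ as the first $\theta_j$ for which
\[
\|F_{\theta_j}-\hat F_N\|_\infty\leq\inf_{\vartheta\in\Theta}\|F_\vartheta-\hat F_N\|_\infty+\frac1N.
\]
\end{defi}

This is a measurable and symmetric function of the observations. To specify $\Theta$, fix a compact set $\Lambda\subset(0,\infty)\times(0,1)\times(0,\infty)$, a closed set $K\subset[0,\infty)$ with empty interior, and constants $s_0,M>0$. Let $\Theta_K$ consist of all the models with
\[
(\alpha_0,\alpha_1,l_1)\in\Lambda,\qquad\Prob(L_0\in K)=1,\qquad s(0)=s_0,\qquad\E(L_0^4)\leq M.
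\]
The serial dependence of $L$ is not restricted.

\begin{theorem}
\label{thm:consistency}
Let $\Theta=\Theta_K$. Assume that the true model $\theta$ belongs to $\Theta_K$ and has an ergodic liquidity. Then $\hat\theta_N\to\theta$ almost surely. In particular, $\hat\theta_N$ provides strongly consistent estimators of $\alpha_0$, $\alpha_1$, $l_1$, of every finite-dimensional distribution of $L$, and of $s(k)$ for every $k$.
\end{theorem}

\begin{proof}
The laws $P$ occurring in $\Theta_K$ are tight, since $\E(L_0)=1$. Stationarity, the support condition and the fourth moment bound pass to weak limits. That bound makes $L_0$ and $L_0L_k$ uniformly integrable, so the mean and each $s(k)$ also converge along weakly convergent sequences. Hence $\Theta_K$ is compact and $s(k)$ is continuous on it.

A law carried by $K$ has no uniform component. By Theorem \ref{thm:main} and Remark \ref{rem:split}, the map $\theta\mapsto F_\theta$ is injective on $\Theta_K$. It is continuous by Lemma \ref{lem:empirical}, and so by compactness its inverse is continuous. Finally,
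\[
\|F_{\hat\theta_N}-F_\theta\|_\infty\leq2\|\hat F_N-F_\theta\|_\infty+\frac1N\to0
\]
almost surely.
\end{proof}

\begin{rem}
The consistency theorems of \cite{ITTVV} use the order of the data and known covariances of $L$ at non-zero lags, and they assume $\alpha_1^4\,\E(\epsilon_0^8)<1$. Theorem \ref{thm:consistency} needs none of these. In exchange, it needs the innovation law and the set $K$. We claim no rate of convergence.
\end{rem}

\subsection{Examples}

We go through the three liquidities of \cite{ITTVV}, with Gaussian innovations.

\subsubsection{The fractional Brownian motion}

Let $L_t=(B^H_{t+1}-B^H_t)^2$, where $B^H$ is an fBm with Hurst index $H\in(0,1)$. The marginal law is chi-square and has a uniform component, so Theorem \ref{thm:main} does not apply.

\begin{cor}
In the family of models with fBm liquidity, the law of $X_0$ determines $(\alpha_0,\alpha_1,l_1,H)$. If this vector ranges over a compact set, then its estimator from Definition \ref{def:estimator} is strongly consistent.
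\end{cor}

\begin{proof}
The essential infimum of $B_0$ is $\alpha_0$, so Lemma \ref{lem:mellin} determines $\alpha_0$, $\alpha_1$ and $l_1$. Take $p=3$ in \eqref{memory}. If $H=\frac12$, then $s(k)=0$ for $k\geq1$ and the left-hand side equals one. Otherwise $s(k)\sim2H^2(2H-1)^2k^{4H-4}$, and the left-hand side has order $(1-u)^{-4H}$. This determines $H$. The law of $L$ is continuous in $H$, and $L$ is ergodic because the correlations of the Gaussian increments tend to zero. Consistency follows as in the last paragraph of the proof of Theorem \ref{thm:consistency}.
\end{proof}

\subsubsection{The compensated Poisson process}

Let $L_t=(N_{t+1}-N_t-1)^2$, where $(N_t)$ is a Poisson process with unit intensity. The values of $L$ lie in $K=\{0,1,4,9,\dots\}$, so Theorems \ref{thm:main} and \ref{thm:consistency} apply. Together with Lemma \ref{lem:mellin}, Theorem \ref{thm:main} gives more. Suppose that another model \eqref{arch}, whose liquidity has all moments but need not be discrete, has the same law of $X_0$. Then its return process has the same law. The Poisson structure plays no role here, and the same conclusion holds for every discrete stationary liquidity with all moments.

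\subsubsection{The Rosenblatt process}

Let $L$ consist of the squared increments of a Rosenblatt process. These have all moments, since the increments belong to the second Wiener chaos. By Lemma \ref{lem:mellin}, the law of $X_0$ determines $\alpha_1$, the sum $\alpha_0+l_1$, and $\Psi$ up to a function that is holomorphic near $\kappa$. Lemma \ref{lem:singularity} does not cover this liquidity, and we have not decided whether the law of $X_0$ determines its Hurst index.

\begin{thebibliography}{99}

\bibitem{AB} G. Alsmeyer and F. Buckmann. Stability of perpetuities in Markovian environment. arXiv:1610.09965, 2016.

\bibitem{ADM} G. Alsmeyer, E. Damek and S. Mentemeier. Precise tail index of fixed points of the two-sided smoothing transform. arXiv:1206.3970, 2012.

\bibitem{BTT} N. Bahamonde, S. Torres and C. A. Tudor. ARCH model and fractional Brownian motion. \emph{Statist. Probab. Lett.} 134, 2018.

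\bibitem{BL} A. Behme and A. Lindner. On exponential functionals of L\'evy processes. \emph{J. Theoret. Probab.} 28, 2015. arXiv:1301.3272.

\bibitem{BS} A. Behme and A. Sideris. Exponential functionals of Markov additive processes. arXiv:1911.03168, 2019.

\bibitem{Bol} T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 1986.

\bibitem{Bon} L. Bondesson. A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. \emph{J. Theoret. Probab.} 28, 2015.

\bibitem{BDM} D. Buraczewski, E. Damek and T. Mikosch. \emph{Stochastic Models with Power-Law Tails: The Equation $X=AX+B$}. Springer, 2016.

\bibitem{DZ} P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statist. Sci.} 6, 1991.

\bibitem{En} R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 1982.

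\bibitem{GCR} E. Gassiat, A. Cleynen and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.} 26, 2016.

\bibitem{GLL} E. Gassiat, S. Le Corff and L. Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21, 2020. arXiv:1902.01070.

\bibitem{Go} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 1991.

\bibitem{HS1} T.-K. Huang and J. Schneider. Learning linear dynamical systems without sequence information. \emph{Proceedings of the International Conference on Machine Learning}, 425--432, 2009.

\bibitem{HS2} T.-K. Huang and J. Schneider. Learning hidden Markov models from non-sequence data via tensor decomposition. \emph{Advances in Neural Information Processing Systems} 26, 2013.

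\bibitem{ITTVV} P. Ilmonen, S. Torres, C. Tudor, L. Viitasaari and M. Voutilainen. On generalized ARCH model with stationary liquidity. arXiv:1806.08608, 2018.

\bibitem{Ne} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 1980.

\bibitem{Te} H. Teicher. Identifiability of mixtures. \emph{Ann. Math. Statist.} 32, 1961.

\bibitem{Wo} J. Wolfowitz. The minimum distance method. \emph{Ann. Math. Statist.} 28, 1957.

\end{thebibliography}

\end{document}
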